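# Temporal-Difference Learning with Eventual Discounting on General State and Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning, SARSA, and double Q-learning are known to converge in finite Markov decision processes whose discount factors may exceed one but are eventually discounting. This paper removes finiteness. States and actions lie in Polish spaces, transitions are weakly continuous, and rewards and discount factors may be unbounded. Each observation updates one cell of a partition, and the learner may change partitions as it runs. We prove almost sure, locally uniform convergence to the exact Q-factor along a single trajectory, with no stationarity, mixing, density, or Lipschitz assumption. For noise with a moment of order $p>1$, square-summability is replaced by the condition that the $\ell^p$ norms of the step sizes spent on the different partitions have a finite sum. This condition is sharp.

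**Keywords:** State-action-dependent discounting, Eventual discounting, General state spaces, Q-learning, SARSA, Double Q-learning

## 1. Introduction

Q-learning (Watkins and Dayan, 1992) lets an agent find an optimal policy from observed transitions, without a model of its environment. In economic applications the discount factor is part of that environment. It moves with interest rates and with the agent's choices, and it lies above one when real rates are negative. Yeh (2024) proves that Q-learning, SARSA, and double Q-learning still converge in this setting, provided that expected products of discount factors eventually fall below one.

That result needs finitely many states and actions. Interest rates, wealth, and consumption are continuous variables, and the corresponding theory of dynamic programming already covers general spaces (Stachurski and Zhang, 2021; Peng et al., 2026). This paper extends the learning theory to such spaces.

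On a continuum a state need never recur, so an observation must also inform nearby states. We give the learner a sequence of partitions of the state-action space. At time $t$ it selects a partition $k_t$ and applies the usual update, with step size $\alpha_t$, to the cell containing the current pair. Singleton cells give the tabular algorithms. If the noise has a moment of order $p>1$, our condition on the step sizes is

$$\sum_{k}\Big(\sum_{t:\,k_t=k}\alpha_t^p\Big)^{1/p}<\infty. \tag{1}$$

Under (1), with shrinking cells and sufficient exploration, all three algorithms converge almost surely and uniformly on compact sets. Actions, step sizes, and the choice of partition may depend on the whole history. The four convergence propositions of Yeh (2024) are the case of a finite model, one partition, and $p=2$.

On a compact state-action space, one rule, chosen without knowledge of the model, makes Q-learning converge for every weakly continuous, eventually discounting model. The trajectory only has to visit every nonempty open set infinitely often. The same rule covers the Gaussian autoregressive discount process of the applied literature, with no fixed discretization.

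We also show that (1) cannot be relaxed. Every deterministic schedule that uses the partitions in order and violates (1) fails on some model. Nor can summability be imposed pair by pair, as it is in the finite theory. With discount factors above one, the usual visit-count step sizes can diverge on a countable, uniformly ergodic chain with constant reward.

*Related literature -* For a constant discount factor, Q-learning with a fixed aggregation or smoothing kernel converges to the solution of an approximate model (Singh et al., 1995; Kara et al., 2023; Wang, 2026). Kara et al. (2023) need only weak continuity to show that a fine quantization is nearly optimal. Szepesvári and Smart (2004) obtain convergence in probability to the optimal Q-factor for a variant of interpolation-based Q-learning under stationary exploration. Shah and Xie (2018) and Sinclair et al. (2019) give finite-sample and regret bounds for local updates under Lipschitz conditions. Updating by cells is thus an established idea. To our knowledge, condition (1) and exact almost sure convergence at the present level of generality are new even for a constant discount factor. We do not obtain rates.

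Nguyen et al. (2026) show that $\sum_t\alpha_t^p<\infty$ suffices for finite-dimensional stochastic approximation with nonincreasing, nonsummable step sizes. We obtain the same exponent with asynchronous, random, and non-monotone steps. Ayesta et al. (2025) show that online Q-learning can make an infinite system transient, so exploration has to be assumed.

Our proof bounds the noise at all state-action pairs at once by a family of queues, one for each cell. The queue recursion is that of Lindley (1952), and its moment estimate is in the spirit of Kiefer and Wolfowitz (1956). We take rescaling by the running maximum from Tsitsiklis (1994), the treatment of learning policies from Singh et al. (2000), and the comparison of two tables from van Hasselt (2010).

Section 2 sets out the model and the algorithms. Section 3 states the convergence results, and Section 4 proves them. Section 5 gives the two negative results. The remaining proofs are in the appendix.

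## 2. Q-learning, SARSA, and Double Q-learning

This section describes the decision process and the three algorithms on general spaces.

### 2.1. Background

The state space $\mathsf X$ and action space $\mathsf A$ are Polish. The feasible correspondence $\Gamma$ is continuous, with nonempty compact values. Its graph $\mathsf G$ carries a compatible metric, and $z=(x,a)$ denotes a typical element. Functions on $\mathsf X$ are also regarded as functions on $\mathsf G$.

A Markov decision process (MDP) further specifies a stochastic kernel $P$ from $\mathsf G$ to $\mathsf X$, a Borel discount function $\beta\colon\mathsf G\times\mathsf X\to\mathbb R_+$, and a mean reward $r\colon\mathsf G\to\mathbb R$. Define

$$Kv(z):=\int\beta(z,x')v(x')P(z,dx'),\qquad \mathcal Mq(x):=\sup_{a\in\Gamma(x)}q(x,a).$$

Fix a continuous weight $w\colon\mathsf X\to[1,\infty)$ and let $\|f\|_w:=\sup|f|/w$. The following assumption holds throughout.

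**Assumption 2.1.** The function $r$ is continuous, $\|r\|_w<\infty$, and $\|Kw\|_w<\infty$. Moreover, $Kv$ is continuous whenever $v$ is continuous and $\|v\|_w<\infty$.

This weak Feller condition allows deterministic transitions. Its continuity requirements are automatic on discrete spaces.

For a feasible Borel policy $\sigma$, put $r_\sigma(x):=r(x,\sigma(x))$ and $K_\sigma v(x):=Kv(x,\sigma(x))$. The value of $\sigma$ is $v_\sigma:=\sum_{t\ge0}K_\sigma^tr_\sigma$, and the value function is $v^*:=\sup_\sigma v_\sigma$.

### 2.2. Eventual Discounting

Let $L:=\mathcal MK$. The MDP is *eventually discounting* if $\|L^nw\|_w<1$ for some $n$. For $w\equiv1$, this says that the expected product of $n$ discount factors is below one, uniformly over initial states and Markov policies. It is then the long-run discount condition of Peng et al. (2026).

The next lemma is essentially known; see Veinott (1969) and Peng et al. (2026).

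**Lemma 2.1.** *If the MDP is eventually discounting, then there are $\gamma\in(0,1)$ and a continuous $\varphi\colon\mathsf X\to\mathbb R$ such that*

$$\varphi\ge w,\qquad \|\varphi\|_w<\infty,\qquad K\varphi\le\gamma\varphi. \tag{2}$$

*A finite MDP is eventually discounting if and only if every matrix $K_\sigma$ has spectral radius below one.*

We fix any pair $(\gamma,\varphi)$ with these properties and write $\|\cdot\|$ for $\|\cdot\|_\varphi$.

**Example 2.1.** Yeh (2024, Example 2.1) considers a 15-point discretization of the discount process

$$\zeta_{t+1}=\rho\zeta_t+(1-\rho)\mu+s\varepsilon_{t+1},\qquad \varepsilon_t\overset{IID}{\sim}N(0,1),$$

with $\rho=0.992$, $\mu=0.944$, and $s=0.0006$. We keep $\zeta_t\in\mathbb R$ and set $\beta_t=\max\{\zeta_t,0\}$. Add an endogenous state and an action, both in compact Euclidean sets, with a continuous law of motion. Let the reward be continuous, with polynomial growth in $\zeta$.

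Put $y=(\zeta-\mu)/\mu$, $c=1/(1-\rho)$, and $w=\varphi=\cosh(cy)$. Since $\beta\le\mu e^y$,

$$\frac{K\varphi}{\varphi}\le\mu e^{c^2s^2/(2\mu^2)}\,\frac{e^y\cosh((c-1)y)}{\cosh(cy)}\le\mu e^{c^2s^2/(2\mu^2)}\Big(1+\frac1c\Big)<0.955.$$

The middle inequality holds because the fraction equals $1+(e^{2y}-1)/(e^{2cy}+1)$. Thus (2) holds, although discount factors and rewards are unbounded. Assumption 2.1 follows by dominated convergence, and $\log\varphi$ is Lipschitz.

**Proposition 2.1.** *For an eventually discounting MDP, the equation $Q=r+K\mathcal MQ$ has a unique continuous solution $Q^*$ with $\|Q^*\|<\infty$. Moreover, $v^*=\mathcal MQ^*$, and every $Q^*$-greedy policy is optimal.*

### 2.3. Q-learning

Let $\mathcal P_1,\mathcal P_2,\dots$ be finite or countable partitions of $\mathsf G$ into $F_\sigma$ sets, called *cells*. They need not be nested. At time $t$ the learner is at $z_t=(x_t,a_t)$. It chooses an index $k_t$ and a step size $\alpha_t\in[0,1]$, and then observes $(r_t,\beta_t,x_{t+1})$.

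Let $C_t$ be the cell of $\mathcal P_{k_t}$ containing $z_t$, and put $\alpha_t(z):=\alpha_t\mathbb 1\{z\in C_t\}$. Starting from a given continuous $Q_0$ with $\|Q_0\|<\infty$, the update with target $Y_t$ is

$$Q_{t+1}(z)=(1-\alpha_t(z))Q_t(z)+\alpha_t(z)Y_t\qquad(z\in\mathsf G). \tag{3}$$

Q-learning uses $Y_t=r_t+\beta_t\mathcal MQ_t(x_{t+1})$.

This target is measurable. Indeed, $Q_t$ is an affine function of $Q_0$ on each of finitely many $F_\sigma$ sets, and the projection $\mathsf G\to\mathsf X$ is a closed map, so $\mathcal MQ_t$ is Borel. There are countably many possible lists of past cells, and for each list $\mathcal MQ_t(x)$ is continuous in the past step sizes and targets. This gives joint measurability in the history and $x$.

### 2.4. SARSA

A *learning policy* is a sequence of feasible stochastic kernels $\pi_t(da\mid x)$, each depending measurably on the information at time $t$. Given that information and $(r_t,\beta_t,x_{t+1})$, SARSA draws $a_{t+1}$ from $\pi_t(\cdot\mid x_{t+1})$. It then applies (3) with $Y_t=r_t+\beta_tQ_t(x_{t+1},a_{t+1})$.

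The policy is *greedy in the limit* for $\{Q_t\}$ if its gap

$$g_t(x):=\mathcal MQ_t(x)-\int Q_t(x,a)\pi_t(da\mid x)$$

satisfies $g_t/(1+\|Q_t\|)\to0$ uniformly on compact sets w.p.1. An example is $\varepsilon_t$-greedy exploration with $\varepsilon_t\to0$.

Suppose next that $\mathsf A$ is finite and $\Gamma\equiv\mathsf A$. Fix probabilities $P^R(1)\ge\dots\ge P^R(|\mathsf A|)$ that sum to one. The *restricted rank-based randomized* (RRR) policy plays the action with the $j$th largest $Q_t$-value with probability $P^R(j)$. Define

$$Sq(x):=\sum_jP^R(j)\,q_{(j)}(x),$$

where $q_{(j)}(x)$ is the $j$th largest value of $q(x,\cdot)$. The operator $S$ preserves continuity, and $|Sq-Sq'|\le\mathcal M|q-q'|$. By (2), the equation $\bar Q=r+KS\bar Q$ has a unique continuous solution of finite norm. A *restricted policy* assigns a ranking of the actions to each state in a Borel way and plays rank $j$ with probability $P^R(j)$.

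### 2.5. Double Q-learning

There are two tables, $Q^A$ and $Q^B$. Let $\sigma_t^A$ and $\sigma_t^B$ be nonrandomized learning policies that are greedy in the limit for the respective tables. Exact maximizers qualify when they exist. The targets are

$$Y_t^A=r_t+\beta_tQ_t^B(x_{t+1},\sigma_t^A(x_{t+1})),\qquad Y_t^B=r_t+\beta_tQ_t^A(x_{t+1},\sigma_t^B(x_{t+1})).$$

A fair sign $e_t$ is drawn independently of the time-$t$ information and of $(r_t,\beta_t,x_{t+1})$. If $e_t=1$, then $Q^A$ is updated by (3) with target $Y_t^A$. Otherwise $Q^B$ is updated with target $Y_t^B$.

## 3. Main Results

We first state the conditions on the observations and on the schedule, and then the convergence results.

### 3.1. Assumptions and Convergence

Let $\{\mathscr F_t\}$ be a filtration such that $\mathscr F_t$ contains $z_t$, $k_t$, $\alpha_t$, and everything observed or drawn earlier.

**Assumption 3.1.** The MDP is eventually discounting. Given $\mathscr F_t$, the state $x_{t+1}$ has law $P(z_t,\cdot)$, and

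$$\mathbb E[r_t\mid\mathscr F_t]=r(z_t),\qquad \mathbb E[\beta_t\mid\mathscr F_t,x_{t+1}]=\beta(z_t,x_{t+1}).$$

There are constants $p>1$ and $b<\infty$ such that

$$\mathbb E\big[|r_t|^p+|\beta_tw(x_{t+1})|^p\mid\mathscr F_t\big]\le b\,w(x_t)^p\qquad(t\ge0).$$

In Example 2.1 the bound on the second term holds for every $p$.

For a cell $C$, write $\underline\varphi(C):=\inf_C\varphi$, and let $\kappa_t:=\varphi(x_t)/\underline\varphi(C_t)$.

**Definition 3.1.** A sample path is *admissible* if:

(a) $\sum_{s<t}\alpha_s(z)\to\infty$ uniformly on every compact subset of $\mathsf G$;

(b) for every compact $F\subset\mathsf G$, $\operatorname{diam}C_t\to0$ along the times at which $C_t$ meets $F$;

(c) $\limsup_t\kappa_t<1/\gamma$; and

(d) the step sizes satisfy (1).

Condition (c) prevents aggregation from undoing the discounting. It is automatic if the cells are singletons or $\varphi$ is constant. It follows from (b) if $\mathsf G$ is compact. It also holds if $\log\varphi$ is uniformly continuous and $\operatorname{diam}C_t\to0$.

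Below, a statement holds *w.p.1 on admissible paths* if it holds on every admissible path outside one null set.

**Proposition 3.1.** *Under Assumption 3.1, the Q-learning iterates satisfy, w.p.1 on admissible paths,*

$$\sup_t\|Q_t\|<\infty\qquad\text{and}\qquad Q_t\to Q^*\ \text{ uniformly on compact subsets of }\mathsf G.$$

**Proposition 3.2.** *Under Assumption 3.1, the same conclusion holds for SARSA with a learning policy that is greedy in the limit. On the same paths, $\int Q^*(x,a)\pi_t(da\mid x)\to v^*(x)$ uniformly on compact sets.*

**Proposition 3.3.** *Under Assumption 3.1, the conclusion of Proposition 3.1 holds for SARSA with an RRR policy, with $\bar Q$ in place of $Q^*$. Ranking actions by $\bar Q$ is optimal among restricted policies.*

**Proposition 3.4.** *Under Assumption 3.1, the conclusion of Proposition 3.1 holds for both tables of double Q-learning.*

For a countable discrete model, take $k_t\equiv1$ and singleton cells. The algorithms are then the tabular ones, and admissibility reduces to

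$$\sum_t\alpha_t(z)=\infty\quad(z\in\mathsf G),\qquad\sum_t\alpha_t^p<\infty. \tag{4}$$

If $\mathsf G$ is finite and $p=2$, this is Assumption 3.1 of Yeh (2024). By Lemma 2.1 we recover Propositions 3.1–3.4 of that paper, under the variance bounds and the fair coin used in their proofs.

Admissibility can be arranged without knowing the model or the speed of exploration.

**Corollary 3.1.** *Suppose that closed balls in $\mathsf G$ are compact. There are partitions and a rule for choosing $(k_t,\alpha_t)$, constructed from the metric alone, with the following property. If Assumption 3.1 holds and $\log\varphi$ is uniformly continuous on $\mathsf G$, then every path that visits each nonempty open subset of $\mathsf G$ infinitely often is admissible.*

*In particular, if $\mathsf G$ is compact, then under Assumption 3.1 alone Q-learning converges uniformly to $Q^*$ w.p.1 on such paths.*

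## 4. Proofs for Main Results

The main step is a bound on the averaged noise that is uniform over $\mathsf G$. The rest of the argument is pathwise.

### 4.1. Preliminaries

For a sequence $f=\{f_s\}$ of numbers or functions on $\mathsf G$, define

$$\Pi_{T,t}(z):=\prod_{s=T}^{t-1}(1-\alpha_s(z)),\qquad \mathcal A_{T,t}f(z):=\sum_{s=T}^{t-1}\alpha_s(z)\Pi_{s+1,t}(z)f_s(z).$$

The weights in $\mathcal A_{T,t}$ are nonnegative and sum to $1-\Pi_{T,t}(z)$. Only times with $z\in C_s$ contribute. Iterating (3) gives $Q_t=\Pi_{T,t}Q_T+\mathcal A_{T,t}Y$.

Given a nondecreasing sequence $N_t\ge1$, we call $f$ *negligible* if

$$\lim_{T\to\infty}\ \sup_{t\ge T}\ \|\mathcal A_{T,t}f\|/N_t=0.$$

**Lemma 4.1.** *For $p>1$ and $\varepsilon>0$ there is $c\in(0,\infty)$ such that*

$$\mathbb E\big[\big((u+\alpha(\eta-\varepsilon))^+\big)^p\big]\le u^p+c\,\alpha^p$$

*whenever $u,\alpha\ge0$, $\mathbb E\eta=0$, and $\mathbb E|\eta|^p\le1$.*

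*Proof.* By homogeneity we may take $\alpha=1$. For $u\ge0$ and $h\in\mathbb R$,

$$((u+h)^+)^p\le u^p+pu^{p-1}h+c_p\big(|h|^p+\mathbb 1\{p>2\}u^{p-2}h^2\big).$$

For $p\le2$ this follows from Hölder continuity of the derivative, and for $p>2$ from Taylor's formula. Put $h=\eta-\varepsilon$ and take expectations. The excess over $u^p$ is at most $-p\varepsilon u^{p-1}+c'(1+\mathbb 1\{p>2\}u^{p-2})$, where $c'$ depends only on $p$ and $\varepsilon$. This is bounded above in $u$. □

**Lemma 4.2.** *Let $N_t\ge1$ be adapted and nondecreasing. Let $\xi_t$ be real and $\mathscr F_{t+1}$-measurable, with*

$$\mathbb E[\xi_t\mid\mathscr F_t]=0,\qquad\mathbb E[|\xi_t|^p\mid\mathscr F_t]\le(c_0N_t\varphi(x_t))^p$$

*for a constant $c_0$. Then $\xi$ is negligible w.p.1 on the event $E$ where (c) and (d) of Definition 3.1 hold. The statement remains true on $E$ if $\varphi$ is replaced by $1$ in the moment bound and in the norm.*

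*Proof.* First let $N_t\equiv1$, and rescale $\xi$ so that $c_0=\gamma$. On $E$, replacing $\xi_t$ by $\xi_t\mathbb 1\{\kappa_t\le1/\gamma\}$ changes only finitely many terms, so we make this replacement. Then $\eta_t:=\xi_t/\underline\varphi(C_t)$ has conditional mean zero and conditional $p$th absolute moment at most one.

*Step 1: domination by queues.* Fix $\varepsilon>0$ and $T$. For each $k$ and $C\in\mathcal P_k$, set $u_T(k,C)=0$. At time $t\ge T$, change only the entry $(k_t,C_t)$, according to

$$u_{t+1}(k_t,C_t)=\big(u_t(k_t,C_t)+\alpha_t(\eta_t-\varepsilon)\big)^+.$$

Let $C^k(z)$ be the cell of $\mathcal P_k$ containing $z$. We claim that

$$\mathcal A_{T,t}\xi(z)-\varepsilon\varphi(z)\le U_t(z):=\sum_k\underline\varphi(C^k(z))\,u_t(k,C^k(z)). \tag{5}$$

This holds at $t=T$. If $z\notin C_t$, neither side changes at time $t$. If $z\in C_t$, the left side at time $t+1$ is at most

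$$(1-\alpha_t)U_t(z)+\alpha_t(\xi_t-\varepsilon\varphi(z))\le U_t(z)+\alpha_t\underline\varphi(C_t)(\eta_t-\varepsilon)\le U_{t+1}(z).$$

This proves (5) by induction.

*Step 2: one potential for all queues.* Define

$$S_t(k):=\sum_{s=T}^{t-1}\alpha_s^p\mathbb 1\{k_s=k\},\qquad R_t(k):=\sum_{C\in\mathcal P_k}u_t(k,C)^p,$$

$$\Lambda_t:=\sum_kS_t(k)^{1/p},\qquad W_t:=\sum_k\big(S_t(k)+R_t(k)\big)^{1/p}.$$

Each sum has finitely many nonzero terms. By (5),

$$\mathcal A_{T,t}\xi\le(\varepsilon+W_t)\varphi\quad\text{on }\mathsf G. \tag{6}$$

Write $S=S_t(k_t)$ and $R=R_t(k_t)$. Lemma 4.1 and Jensen's inequality, followed by two uses of the concavity of $y\mapsto y^{1/p}$, give

$$\begin{aligned}
\mathbb E[W_{t+1}\mid\mathscr F_t]-W_t&\le\big(S+R+(1+c)\alpha_t^p\big)^{1/p}-(S+R)^{1/p}\\
&\le\big(S+(1+c)\alpha_t^p\big)^{1/p}-S^{1/p}\\
&\le(1+c)(\Lambda_{t+1}-\Lambda_t).
\end{aligned}$$

Fix $\delta>0$. Since $\Lambda_{t+1}$ is $\mathscr F_t$-measurable, $\tau:=\inf\{t\ge T:\Lambda_{t+1}>\delta\}$ is a stopping time. The process $W_{t\wedge\tau}+(1+c)(\delta-\Lambda_{t\wedge\tau})$ is a nonnegative supermartingale with initial value $(1+c)\delta$. Its maximal inequality yields

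$$\mathbb P\Big(E\cap\big\{\sup_{t\ge T}W_t>\varepsilon\big\}\Big)\le\frac{(1+c)\delta}{\varepsilon}+\mathbb P\big(E\cap\{\Lambda_\infty>\delta\}\big). \tag{7}$$

*Step 3: conclusion.* On $E$, condition (1) and dominated convergence show that $\Lambda_\infty\to0$ as $T\to\infty$. Since $\delta$ is arbitrary, the left side of (7) tends to zero. The same argument applies to $-\xi$. By (6), w.p.1 on $E$ there is a $T$ such that $\|\mathcal A_{T,t}\xi\|\le2\varepsilon$ for all $t\ge T$. For $T\le s\le t$,

$$\mathcal A_{s,t}\xi=\mathcal A_{T,t}\xi-\Pi_{s,t}\mathcal A_{T,s}\xi,$$

so $\|\mathcal A_{s,t}\xi\|\le4\varepsilon$. Taking $\varepsilon=1/n$ for all $n$ proves negligibility.

For general $N_t$, apply this result to $\tilde\xi_t:=\xi_t/N_t$. Summation by parts gives

$$\mathcal A_{T,t}\xi=N_T\mathcal A_{T,t}\tilde\xi+\sum_{s=T+1}^{t-1}(N_s-N_{s-1})\mathcal A_{s,t}\tilde\xi,$$

whose norm is at most $N_t\max_{T\le s\le t}\|\mathcal A_{s,t}\tilde\xi\|$.

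The proof did not use the inequality $K\varphi\le\gamma\varphi$. It therefore also applies to the weight $1$, for which $\kappa_t=1$. □

### 4.2. Proof of Proposition 3.1

Each algorithm will be written in the form

$$Q_{t+1}(z)=(1-\alpha_t(z))Q_t(z)+\alpha_t(z)\big[r(z_t)+KV_t(z_t)+\xi_t(z)\big], \tag{8}$$

with $V_t$ Borel. From now on, $N_t$ is one plus the largest norm of any table up to time $t$. It is finite because $\varphi\ge1$.

On an admissible path, condition (c) provides $\gamma'<1$ such that, for all large $s$,

$$K\varphi(z_s)\le\gamma\varphi(z_s)\le\gamma'\varphi(z)\qquad(z\in C_s). \tag{9}$$

**Lemma 4.3.** *On an admissible path, suppose that each table satisfies (8) with $\|V_t\|\le N_t$ and $\xi$ negligible. Then $\sup_tN_t<\infty$.*

*Proof.* Choose $T$ so that (9) holds for $s\ge T$ and, for each table, $\|\mathcal A_{T,t}\xi\|\le(1-\gamma')N_t/2$ for all $t\ge T$. For $s\ge T$ and $z\in C_s$,

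$$|r(z_s)+KV_s(z_s)|\le\big(\|r\|/\gamma+\gamma'N_s\big)\varphi(z).$$

Iterate (8) from $T$ and take the maximum over tables and over times up to $t$. This gives

$$N_t\le1+N_T+\frac{\|r\|}{\gamma}+\frac{1+\gamma'}2N_t,$$

which bounds $N_t$ independently of $t$. □

**Lemma 4.4.** *On an admissible path, suppose that*

$$\Delta_{t+1}(z)=(1-\alpha_t(z))\Delta_t(z)+\alpha_t(z)\big[Kh_t(z_t)+f(z_t)-f(z)+\xi_t(z)\big],$$

*where*

*(i) $f$ is continuous, each $h_t$ is Borel, and $\|\Delta_t\|,\|h_t\|\le B$ for some $B<\infty$;*

*(ii) $\sup_{t\ge T}\|\mathcal A_{T,t}\xi\|\to0$ as $T\to\infty$; and*

*(iii) $|h_t|\le\mathcal M|\Delta_t|+d_t$, where $d_t\to0$ uniformly on compact subsets of $\mathsf X$.*

*Then $\Delta_t\to0$ uniformly on compact subsets of $\mathsf G$.*

*Proof.* Define

$$\theta:=\sup_{F\text{ compact}}\ \limsup_{t\to\infty}\ \sup_{z\in F}\frac{|\Delta_t(z)|}{\varphi(z)}\le B.$$

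Fix a compact $F\subset\mathsf G$ and $\varepsilon>0$. The set $F':=F\cup\{z_s:C_s\cap F\ne\emptyset\}$ is compact, because by (b) the added points approach $F$.

By Assumption 2.1, the finite measure $\nu_z(dx'):=\varphi(x')\beta(z,x')P(z,dx')$ is weakly continuous in $z$. Hence $\{\nu_z:z\in F'\}$ is weakly compact, and so it is tight by Prokhorov's theorem. Choose a compact $X_0\subset\mathsf X$ with $\nu_z(\mathsf X\setminus X_0)\le\varepsilon$ for all $z\in F'$.

The graph of $\Gamma$ over $X_0$ is compact. By (iii) and the definition of $\theta$, we have $|h_s|\le(\theta+\varepsilon)\varphi$ on $X_0$ for large $s$. Consequently, for large $s$ and $z\in C_s\cap F$, inequality (9) gives

$$|Kh_s(z_s)|\le(\theta+\varepsilon)K\varphi(z_s)+B\varepsilon\le\big(\gamma'(\theta+\varepsilon)+B\varepsilon\big)\varphi(z).$$

For large $s$ and the same $z$, we also have $|f(z_s)-f(z)|\le\varepsilon$, by (b) and the uniform continuity of $f$ on $F'$.

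Iterate the recursion from a large $T$. By (a), $\Pi_{T,t}\to0$ uniformly on $F$. Together with (ii), this yields

$$\limsup_{t\to\infty}\ \sup_{z\in F}\frac{|\Delta_t(z)|}{\varphi(z)}\le\gamma'(\theta+\varepsilon)+(B+2)\varepsilon.$$

Since $\varepsilon$ and $F$ are arbitrary, $\theta\le\gamma'\theta$. Thus $\theta=0$. □

*Proof of Proposition 3.1.* Every target in Section 2 satisfies $|Y_t|\le|r_t|+N_t|\beta_t|\varphi(x_{t+1})$. Assumption 3.1 and (2) therefore give a constant $c_1$ such that

$$\mathbb E[|Y_t|^p\mid\mathscr F_t]\le(c_1N_t\varphi(x_t))^p. \tag{10}$$

Q-learning has the form (8) with $V_t=\mathcal MQ_t$ and $\xi_t=Y_t-\mathbb E[Y_t\mid\mathscr F_t]$. By (10) and Lemma 4.2, $\xi$ is negligible w.p.1 on admissible paths. Lemma 4.3 then bounds $N_t$.

Let $\Delta_t=Q_t-Q^*$. Since $Q^*(z_t)=r(z_t)+Kv^*(z_t)$, the recursion in Lemma 4.4 holds with $f=Q^*$ and $h_t=V_t-v^*$. Finally, $|h_t|\le\mathcal M|\Delta_t|$, so that lemma applies. □

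### 4.3. Remaining Proofs in Section 3.1

*Proof of Proposition 3.2.* Now (8) holds with $V_t(x)=\int Q_t(x,a)\pi_t(da\mid x)$ and $\xi_t=Y_t-\mathbb E[Y_t\mid\mathscr F_t]$. As before, $\xi$ is negligible and $N_t$ is bounded. Hence $g_t\to0$ uniformly on compact sets. Since

$$|V_t-v^*|\le\mathcal M|Q_t-Q^*|+g_t,$$

Lemma 4.4 gives convergence. The last assertion follows from

$$0\le v^*(x)-\int Q^*(x,a)\pi_t(da\mid x)\le g_t(x)+2\mathcal M|Q_t-Q^*|(x).\qquad\square$$

*Proof of Proposition 3.3.* Here $V_t=SQ_t$ and $|V_t-S\bar Q|\le\mathcal M|Q_t-\bar Q|$. The proof of Proposition 3.1 applies with $f=\bar Q$ and $h_t=V_t-S\bar Q$.

For a restricted policy $\pi$, let $S_\pi q$ be the mean of $q$ under its action probabilities. The rearrangement inequality gives $r+KS_\pi\bar Q\le\bar Q$, with equality if $\pi$ ranks actions by $\bar Q$. The map $q\mapsto r+KS_\pi q$ is an order-preserving contraction. Its fixed point, the Q-factor of $\pi$, is therefore at most $\bar Q$, with equality for that ranking. □

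*Proof of Proposition 3.4.* We use the step sizes $\alpha_t/2$ in (8), in $\mathcal A$, and in the lemmas. Admissibility is unaffected. The first table satisfies

$$Q^A_{t+1}(z)=Q_t^A(z)+\tfrac12\alpha_t(z)(1+e_t)\big(Y_t^A-Q_t^A(z)\big). \tag{11}$$

This is (8) with $V_t^A(x)=Q_t^B(x,\sigma_t^A(x))$ and

$$\xi_t^A(z)=\big\{(1+e_t)Y_t^A-\mathbb E[Y_t^A\mid\mathscr F_t]\big\}-e_tQ_t^A(z).$$

The term in braces is negligible by (10) and Lemma 4.2. The last term depends on $z$ and needs a separate argument.

Let $Z_t:=\mathcal A_{T,t}e$ and $\varepsilon_T:=\sup_{t\ge T}\sup_z|Z_t(z)|$. Lemma 4.2, with weight $1$ and $N_t\equiv1$, shows that $\varepsilon_T\to0$. By (11),

$$Z_{t+1}Q_{t+1}^A=\big(1-\tfrac12\alpha_t(\cdot)\big)Z_tQ_t^A+\tfrac12\alpha_t(\cdot)\big[e_tQ_t^A+Z_{t+1}(1+e_t)(Y_t^A-Q_t^A)\big].$$

Iterating from $Z_T=0$ gives

$$|\mathcal A_{T,t}(eQ^A)|\le\varepsilon_T\big(|Q_t^A|+2\mathcal A_{T,t}|Q^A|+2\mathcal A_{T,t}|Y^A|\big). \tag{12}$$

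Split $|Y_s^A|$ into its conditional mean and a centered part. For large $s$, the mean is at most $c_1N_s\varphi(z)/\gamma$ on $C_s$, by (9) and (10). The centered part is negligible by Lemma 4.2. For large $T$, the bracket in (12) is thus at most a constant times $N_t\varphi$. Hence $\xi^A$ is negligible, and by symmetry so is $\xi^B$. Lemma 4.3 now bounds both tables, so their greedy gaps $g_t^A$ and $g_t^B$ vanish uniformly on compact sets.

Let $D_t:=Q_t^A-Q_t^B$. Suppressing the state, we have $Q_t^B(\sigma_t^A)\le Q_t^B(\sigma_t^B)+g_t^B$ and $Q_t^A(\sigma_t^B)\le Q_t^A(\sigma_t^A)+g_t^A$. Therefore

$$|V_t^A-V_t^B|\le\mathcal M|D_t|+g_t^A+g_t^B.$$

Lemma 4.4 with $f=0$ shows that $D_t$, and hence $\mathcal M|D_t|$, vanishes uniformly on compact sets. Finally,

$$|V_t^A-v^*|\le\mathcal M|Q_t^A-Q^*|+\mathcal M|D_t|+g_t^A.$$

A second application of Lemma 4.4, with $f=Q^*$, gives $Q_t^A\to Q^*$. Since $D_t\to0$, also $Q_t^B\to Q^*$. □

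*Proof of Corollary 3.1.* For each $k$, enumerate a maximal $1/k$-separated subset of $\mathsf G$. Assign each point to its nearest center, breaking ties by the smallest index, and let $\mathcal P_k$ be the resulting partition. Each cell is the intersection of an open and a closed set, has nonempty interior, and has diameter at most $2/k$. A bounded set meets only finitely many cells.

Fix $z^\circ\in\mathsf G$ and proceed in stages. Stage $k$ uses $\mathcal P_k$, and on its $n$th visit to the $j$th cell the step size is $1/(njk^2)$. The stage ends once every cell meeting the ball of radius $k$ around $z^\circ$ has received total step size at least one during the stage.

If every nonempty open set is visited infinitely often, every stage ends. Thus (a) holds and $\operatorname{diam}C_t\to0$, which gives (b) and (c). The $k$th term in (1) is at most $k^{-2}(\sum_nn^{-p})^{2/p}$, so (d) holds for every $p>1$. □

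## 5. Instability of Q-learning

Condition (a) of Definition 3.1 is needed to forget the initial table. If $r_t\equiv\beta_t\equiv0$, $Q_0\equiv1$, and $\alpha_t\le1/2$, then $Q_t=\Pi_{0,t}$, which vanishes uniformly on compact sets only under (a). The next result shows that condition (1) is also exact.

**Proposition 5.1.** *Fix $p>1$. Let $\alpha_t\in(0,1]$ and $k_t$ be deterministic, with $\sum_t\alpha_t=\infty$ and $k_t$ nondecreasing. The following statements are equivalent.*

*(i) Condition (1) holds.*

*(ii) For every MDP, sequence of partitions, and observation process such that Assumption 3.1 holds with exponent $p$ and Definition 3.1(a)–(c) hold w.p.1, Q-learning converges to $Q^*$ uniformly on compact sets w.p.1.*

**Example 5.1.** Let $\alpha_t=(t+1)^{-\omega}$ and $k_t=\lceil(t+1)^\vartheta\rceil$, with $\omega,\vartheta\in(0,1]$. The $k$th term in (1) is of order $k^{((1-\vartheta)/p-\omega)/\vartheta}$. Thus (ii) holds exactly when

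$$\omega>\vartheta+\frac{1-\vartheta}{p}.$$

For $p=2$, the classical requirement $\omega>1/2$ becomes $\omega>(1+\vartheta)/2$.

In a finite model, the second condition in (4) may be checked one pair at a time. In a countable model with discount factors above one, this fails even when all observations are bounded.

**Proposition 5.2.** *Let $\gamma\in(0,1)$, and let $\lambda_n\in(0,1]$ satisfy $\inf_{n\ge1}n\lambda_n>0$. There is a countable MDP with one action, reward $r_t\equiv1$, a bounded discount function satisfying $K\mathbb 1\le\gamma$, and an irreducible, uniformly ergodic transition matrix, with the following property. If tabular Q-learning starts from $Q_0\equiv1$ and uses step size $\lambda_n$ on the $n$th visit to each state, then $\limsup_tQ_t(o)=\infty$ w.p.1 at a fixed state $o$.*

This covers $\lambda_n=1/n$. In the same model $Q^*\le1/(1-\gamma)$, and by Proposition 3.1 any step sizes satisfying (4) give convergence.

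## Appendix A. Appendix

*Proof of Lemma 2.1.* Choose $n$ and $\gamma\in(0,1)$ with $L^nw\le\gamma^nw$, and put $\varphi:=\sum_{j=0}^{n-1}\gamma^{-j}L^jw$. By Assumption 2.1 and Berge's theorem, $\varphi$ is continuous and $\|\varphi\|_w<\infty$. Since $L$ is sublinear,

$$L\varphi\le\gamma\sum_{j=1}^{n}\gamma^{-j}L^jw\le\gamma\varphi.$$

This proves (2).

Now let the model be finite. Eventual discounting implies the spectral condition because $K_\sigma^nw\le L^nw$. Conversely, assume the spectral condition and let $h_\sigma:=(I-K_\sigma)^{-1}\mathbb 1$. Choose $\sigma$ to maximize $\sum_xh_\sigma(x)$, and choose $\tau$ with $K_\tau h_\sigma=Lh_\sigma$. Iterating the inequality $\mathbb 1+K_\tau h_\sigma\ge h_\sigma$ gives $h_\tau\ge\mathbb 1+Lh_\sigma\ge h_\sigma$. Maximality forces equality. Thus $Lh_\sigma\le(1-1/\max h_\sigma)h_\sigma$, and so $L^nw\to0$. □

*Proof of Proposition 2.1.* By Berge's theorem and (2), $q\mapsto r+K\mathcal Mq$ is a $\gamma$-contraction on the continuous functions of finite norm. Let $Q^*$ be its fixed point and $v:=\mathcal MQ^*$. For each policy, $u\mapsto r_\sigma+K_\sigma u$ is an order-preserving contraction on the Borel functions of finite norm, with fixed point $v_\sigma$. Since $r_\sigma+K_\sigma v\le v$, we have $v_\sigma\le v$, with equality when $\sigma$ is greedy. A Borel greedy policy exists by the measurable maximum theorem. □

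*Proof of Proposition 5.1.* Proposition 3.1 shows that (i) implies (ii). Suppose that (1) fails. We use one state, $\beta\equiv0$, mean reward zero, $w=\varphi=1$, and $Q_0=0$. Then $Q^*=0$ and (c) holds.

If $k_t$ is bounded, then $\sum_t\alpha_t^p=\infty$. Take one action and independent rewards equal to $\pm1/\alpha_t$ with probability $\alpha_t^p/2$ each, and zero otherwise. By the Borel–Cantelli lemma, $|Q_{t+1}-(1-\alpha_t)Q_t|=1$ infinitely often. Hence $Q_t\not\to0$.

Now let $k_t\to\infty$. After relabeling, the blocks $I_k:=\{t:k_t=k\}$ are nonempty and finite. The numbers $s_k:=(\sum_{t\in I_k}\alpha_t^p)^{1/p}$ have an infinite sum. Take $\mathsf A=[0,1]$ and let $\mathcal P_0$ be the trivial partition. We construct nested finite partitions into intervals, using two kinds of blocks. The table is always constant on the cells of the current partition.

In a *search block* $I_k$, form $\mathcal P_k$ by dividing each cell of $\mathcal P_{k-1}$ into $|I_k|+1$ equal parts. Let $m$ be the maximum of the table at the start of the block, and select an old cell that attains it. At each $t\in I_k$, play an action in a different part of that cell. The rewards are independent, with

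$$r_t=\pm s_k/\alpha_t\quad\text{with probability }\tfrac12(\alpha_t/s_k)^p\text{ each},$$

and $r_t=0$ otherwise. They have mean zero and $p$th absolute moment one.

One part of the selected cell is untouched, so the maximum does not decrease. Let $\chi_k$ indicate that some reward in the block is positive. Then $\mathbb P(\chi_k=1)\ge1-e^{-1/2}>1/3$. If $\chi_k=1$ and $m\le1/2$, then for some $t\in I_k$ the new maximum is at least

$$(1-\alpha_t)m+s_k\ge m+s_k/2,$$

because $\alpha_t\le s_k$.

Along an unending run of search blocks, $\sum_ks_k\chi_k=\infty$ w.p.1, since

$$\mathbb E\exp\Big(-\sum_ks_k\chi_k\Big)\le\prod_k\Big(1-\frac{1-e^{-s_k}}3\Big)=0.$$

At any fixed time the table has a deterministic bound. Hence, from any starting block and for any $j$, a sufficiently long deterministic run of search blocks ends with a maximum above $1/2$ with probability at least $1-2^{-j}$.

After the $j$th such run, use *covering blocks*. In these the partition is unchanged and the rewards are zero. Visit the finitely many cells in turn until each has received total step size at least one. This takes a deterministic finite number of blocks, because $\sum_t\alpha_t=\infty$. Then begin search run $j+1$.

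The covering blocks ensure (a), and the search blocks ensure (b). By the Borel–Cantelli lemma, $\limsup_t\sup_aQ_t(a)\ge1/2$ w.p.1. Thus (ii) fails. □

*Proof of Proposition 5.2.* Let $c:=\inf_nn\lambda_n$. Since $\sum_n\lambda_n=\infty$, we can choose $\delta\in(0,1/3)$ such that

$$\frac\gamma3\sum_{n\ge1}\lambda_n(1-3\delta)^{n-1}\ge2. \tag{13}$$

Put $B:=\gamma/\delta$.

The state space consists of a root $o$ and disjoint *corridors*. A corridor of length $\ell\ge2$ has states $y_0,\dots,y_\ell$. From $y_j$, the chain stays put with probability $1-3\delta$. It moves to each of $y_{j-1}$, $y_{j+2}$, and $o$ with probability $\delta$, where a nonexistent destination is replaced by $o$. The discount factor is $B$ on moves $y_j\to y_{j-1}$, $\gamma$ on moves out of $o$, and zero otherwise. Thus $K\mathbb 1\le\gamma$. All iterates are at least one.

Consider an excursion that enters an unvisited corridor at $y_1$. With probability at least $9^{-\ell}$ its successive positions, ignoring stays, are

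$$y_1,\ y_0,\ y_2,\ y_1,\ y_3,\ y_2,\ \dots,\ y_\ell,\ y_{\ell-1},\ o.$$

Given this event, the durations $n_1,\dots,n_\ell$ of the first stays at $y_1,\dots,y_\ell$ are independent and geometric with parameter $3\delta$.

The last update in the first stay at $y_j$ gives $Q(y_j)\ge B\lambda_{n_j}Q(y_{j-1})$. For $j\ge2$, the entry at $y_{j-1}$ has not changed since the end of its own first stay. The excursion therefore leaves $Q(y_\ell)\ge H$, where $H:=\prod_{j=1}^\ell B\lambda_{n_j}$ on this event and $H:=0$ otherwise.

By (13), $\mathbb EH\ge2^\ell$. Also $H\le B^\ell$, so $B\ge2$ and

$$2^\ell\le1+\int_1^{B^\ell}\mathbb P(H\ge h)\,dh\le1+\ell\log B\cdot\sup_{h\ge1}h\,\mathbb P(H\ge h).$$

Choose $h_\ell\ge1$ such that $q_\ell:=\mathbb P(H\ge h_\ell)$ satisfies $h_\ell q_\ell\ge2^{\ell-2}/(\ell\log B)$.

Include $J_\ell:=\lceil\ell/q_\ell\rceil$ corridors of each length $\ell\ge2$. From $o$, choose the length $\ell$ with probability $1/(\ell(\ell-1))$, choose a corridor of that length uniformly, and enter it at $y_1$ or $y_\ell$ with equal probability. The chain is irreducible. It is uniformly ergodic because $P^2(x,o)\ge\delta(1-3\delta)$ for every $x$.

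Call a corridor *successful* if the first excursion into it enters at $y_1$ and has $H\ge h_\ell$, and the second enters at $y_\ell$. These events have probability $q_\ell/4$. They are independent across corridors and independent of the sequence of corridor choices. Hence a successful corridor of length $\ell$ exists except with probability at most $e^{-\ell/4}$.

Take the successful corridor with the smallest label, and let $n$ be the overall index of the second excursion into it. Its conditional mean is $2J_\ell\ell(\ell-1)$. By Markov's inequality, $n\le2J_\ell\ell^4$ except with probability at most $\ell^{-2}$. Outside these exceptional events, the $n$th update at the root gives

$$Q(o)\ge\lambda_n\gamma h_\ell\ge\frac{c\gamma h_\ell q_\ell}{4\ell^5}\ge\frac{c\gamma\,2^{\ell-4}}{\ell^6\log B}.$$

The exceptional probabilities are summable in $\ell$, and the right side tends to infinity. The Borel–Cantelli lemma completes the proof. □
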